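\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\parheader}[1]{\medskip\noindent{\bf #1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}

\title{Sharp Soundness and Convergence Guarantees for\\ Gated Continuous Logic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated Continuous Logic Networks (G-CLNs) learn candidate loop invariants from program traces. Their existing guarantees leave most of the trained network uncovered. The soundness theorem assumes that every gate is exactly 0 or 1, and the convergence theorem treats a single inequality.

In this paper, we remove both restrictions for networks built on the product t-norm. For almost every choice of regularization weights, every local minimum of the loss has binary gates. For networks of inequalities with any depth and any gate values, we bound the error of every nonconstant extracted formula at every stationary point. Take $n$ samples of diameter $D$, activation widths $c_1\ll D\ll c_2$, and binary gates. The worst-case error is $\Theta(D)$ when $c_2$ is below a threshold of order $\sqrt n\,D(D/c_1)^s$, and $\Theta\big(c_1(nDc_1/c_2^2)^{1/(2r-1)}\big)$ above it. Here $s$ is the size of the smallest path of the formula and $r$ is the size of its largest cut. The lower bounds hold for every formula shape. For one inequality we find both optimal constants, and under the original hypotheses we reduce the error bound from $c_1/\sqrt3$ to $c_1^4/(32l^3)$, where $l$ bounds the sample norms.
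\end{abstract}

\section{Introduction}

Proving a loop correct requires an invariant, and data-driven tools look for one by fitting a formula to recorded program states~\cite{sharma,numinv,cln}. The Gated Continuous Logic Network (G-CLN) of Yao, Ryan, Wong, Jana and Gu~\cite{gcln} performs this fit by gradient descent. Learnable gates select the logical structure. Piecewise Biased Quadratic Units (PBQUs), which have a small width $c_1$ on the false side and a large width $c_2$ on the true side, pull inequalities toward the data.

Yao et al.\ prove two theorems about this model. If all gates are binary, the extracted formula agrees with the network in a limit of the hyperparameters. If the model is one inequality and $c_2$ is large enough, it can converge only within $c_1/\sqrt3$ of a valid and tight bound. They point out that the second guarantee is proved only for a single inequality.

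A guarantee for the whole network faces three obstacles. (i) \emph{Fractional gates.} The gate penalty is linear, so it has no evident preference for binary values. (ii) \emph{Masking in conjunctions.} A sample that violates several conjuncts sends almost no gradient to any of them. (iii) \emph{Flat disjunctions.} A sample that slightly violates all disjuncts incurs a loss of high order in its violation. We show that the first obstacle disappears at local minima, and we determine the cost of the other two.

\parheader{Binary Gates.}
Outside a null set of regularization weights, all local minima have binary gates. The gate hypothesis of the soundness theorem thus becomes a conclusion.

\parheader{Whole Formulas.}
Two integers attached to the extracted formula control its error. For a formula in conjunctive normal form (CNF), they are the number of clauses $s$ and the largest clause width $r$. The first determines how large $c_2$ must be, and the second determines how fast the error then decays.

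\parheader{Matching Lower Bounds.}
For every formula shape, we construct local minima of the full loss that attain both orders. In particular, the hyperparameter condition of~\cite{gcln} is already insufficient for a conjunction of two inequalities.

\medskip
Our contributions are:
\begin{itemize}
\item A soundness theorem for arbitrary gates and finite hyperparameters, with generic binarity of the gates at local minima (Theorem~\ref{thm:gates}).
\item A single-inequality guarantee with a weaker hypothesis, a smaller error, and optimal constants (Theorems~\ref{thm:single} and~\ref{thm:singlesharp}).
\item A guarantee for arbitrary combinations of inequalities by $\land$ and $\lor$, sharp for every formula shape. This is the main result (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item A finite-time version, and a version for the logarithmic loss that removes the exponential dependence on $s$ (Theorems~\ref{thm:time} and~\ref{thm:log}).
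\end{itemize}

We recall the model in \S\ref{sec:background} and set up the analysis in \S\ref{sec:workflow}. The guarantees are in \S\ref{sec:theory}, their training variants in \S\ref{sec:training}, and the lower bounds in \S\ref{sec:eval}. Related work and conclusions follow in \S\ref{sec:related} and \S\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

This section fixes the model of~\cite{gcln} and collects the facts we need about monotone formulas.

\subsection{Gated Continuous Logic Networks}

A G-CLN $\M$ is a rooted tree. Leaf $j$ has its own parameters, represents an atomic formula $\varphi_j$, and outputs a value $p_j(x)\in[0,1]$. An internal node is a negation $1-\M_1$, a gated conjunction, or a gated disjunction. We use the product t-norm throughout, as does the implementation in~\cite{gcln}. The last two node types then compute
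\[
\prod_k\big(1-g_k(1-\M_k)\big)\qquad\text{and}\qquad 1-\prod_k(1-g_k\M_k),
\]
with a separate gate $g_k\in[0,1]$ for each argument. The \emph{extracted formula} $F$ keeps the arguments whose gates exceed $1/2$. An empty conjunction is True and an empty disjunction is False. We study $F$ before its coefficients are rounded to rationals.

Given samples $x_1,\dots,x_n\in\mathbb R^d$, where $n\ge2$ and repetitions are allowed, the loss is
\[
\Loss=\sum_{i=1}^n\big(1-\M(x_i)\big)+\lambda_1\sum_{\land\text{-gates}}(1-g)+\lambda_2\sum_{\lor\text{-gates}}g .
\]
We call the first sum the \emph{data loss}. Local minima need not be strict.

\subsection{Inequality Learning}

A PBQU leaf represents $z_j(x)\ge0$, where $z_j(x)=w_j\cdot x+b_j$ is the \emph{residual} and $\|w_j\|_2=1$. Term dropout may fix some coordinates of $w_j$ to zero. The leaf outputs $f(z_j(x))$, where
\[
f(z)=\frac{c^2}{z^2+c^2},\qquad c=\begin{cases}c_1&z<0,\\ c_2&z\ge0,\end{cases}\qquad 0<c_1\le c_2 .
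\]
The derivative $f'$ is Lipschitz and has the sign of $-z$. For $z\neq0$,
\begin{equation}\label{eq:der}
|f'(z)|=\frac{2|z|f(z)^2}{c^2}=\frac{2f(z)(1-f(z))}{|z|}.
\end{equation}
An \emph{inequality network} has only PBQU leaves and no negation nodes. It is \emph{stationary} if $\partial\Loss/\partial b_j=0$ for all $j$. Every local minimum is stationary.

An inequality is \emph{desired} if its least residual over the samples is zero. Let $l$ be the largest sample norm. Theorem 4.2 of~\cite{gcln} states that if
\begin{equation}\label{eq:old}
c_1\le 2l\qquad\text{and}\qquad c_1c_2\ge8\sqrt n\,l^2,
\end{equation}
then a stationary single leaf has its bias within $c_1/\sqrt3$ of a desired one. We state our results using any upper bound $D>0$ on the diameter of the samples. One may always take $D=2l$.

\subsection{Paths and Cuts}

Let $\Phi$ be built with $\land$ and $\lor$ from atoms $1,\dots,m$, each occurring once. A \emph{path} is a minimal set of atoms whose truth makes $\Phi$ true. A \emph{cut} is a minimal set whose falsity makes $\Phi$ false.

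Let the atoms be true independently with probabilities $p_j=1-q_j$, and let $P$ be the probability that $\Phi$ is true. Then $a_j=\partial P/\partial p_j$ is the probability that atom $j$ is \emph{pivotal}, meaning that flipping it flips $\Phi$. We use four standard facts.
\begin{enumerate}
\item[(P1)] Every atom lies in a path and in a cut. Every path meets every cut in exactly one atom.
\item[(P2)] For a path $T$ and a cut $K$, we have $P\ge\prod_Tp_k$ and $\prod_Kq_k\le1-P\le\sum_Tq_k$. Also $P\le\sum_{\text{paths }T}\prod_Tp_k$.
\item[(P3)] We have $a_jp_j\le P$ and $a_jq_j\le1-P$. If a path $T$ and a cut $K$ meet in $j$, then $a_j\ge\prod_{T\setminus j}p_k\prod_{K\setminus j}q_k$.
\item[(P4)] $P(1-P)\le\sum_ja_jp_jq_j$.
\end{enumerate}
Fact (P1) follows by induction (see also~\cite{readonce}): a path of a conjunction is a union of one path from each argument, a cut is a cut of one argument, and disjunctions are dual. Facts (P2) and (P3) are inclusions of events and union bounds. Fact (P4) is the Moore--Shannon inequality for unequal probabilities~\cite{moore,esary}. It is also the Efron--Stein inequality~\cite[Theorem 3.1]{blm} applied to the indicator of $\Phi$.

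\section{Workflow}\label{sec:workflow}

We pass from a trained network to a guarantee in three stages.

(i) We measure how decided the gates are by
\[
\rho=\prod_{g}\max(g,1-g).
\]
Thus $\rho=1$ for binary gates, and $\rho\ge2^{-n_g}$ for any values of $n_g$ gates.

(ii) For an inequality network, we simplify $F$ by propagating constants and deleting connectives with one argument. The result is either a constant or a formula $\Phi$ in which each atom occurs once and each connective has at least two arguments. We call such a formula a \emph{skeleton}, and write
\[
m=\text{number of atoms},\qquad s=\text{smallest path size},\qquad r=\text{largest cut size}.
\]
For example, $(\varphi_1\lor\varphi_2)\land\varphi_3\land\varphi_4$ has $m=4$, $s=3$ and $r=2$.

(iii) We bound the \emph{violation} $\delta(x)$. This is the least $t\ge0$ such that $\Phi$ holds at $x$ after every bias is increased by $t$. It equals $\max(0,-z_j(x))$ for an atom, the maximum over the arguments for a conjunction, and the minimum for a disjunction. Increasing all biases by $\max_i\delta(x_i)$ makes the formula exactly valid on the samples.

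The constant case can be read off the gates. True needs no guarantee, while False cannot be ruled out at local minima. To see this, join two disjunctions by a conjunction, and set the $\lor$-gates to 0 and the $\land$-gates to 1. Moving the gates by $\Delta$ in $\ell_1$-norm costs at least $\min(\lambda_1,\lambda_2)\Delta$ in penalty and saves at most $n\Delta^2$ in data loss.

\section{Theory}\label{sec:theory}

We treat the gates first, then one inequality, and then whole formulas.

\subsection{Soundness of Trained Gates}

Consider the following experiment at an input $x$. Each leaf is true with probability $p_j(x)$ and each gate is open with probability $g$, all independently. Arguments with closed gates are deleted. Disjoint subtrees are independent, so induction on the tree gives
\begin{equation}\label{eq:prob}
\M(x)=\Pr[\text{the resulting formula is true}].
\end{equation}
In particular, $\Loss$ is affine in each single gate. Below, $[\,\cdot\,]$ denotes a truth value in $\{0,1\}$.

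\begin{theorem}\label{thm:gates}
Consider any G-CLN, with equality atoms and negations allowed.
\begin{enumerate}
\item[(a)] For all parameters and all $x$,
$\;\big|\M(x)-[F(x)]\big|\le1-\rho+\sum_j\big|p_j(x)-[\varphi_j(x)]\big|$.
\item[(b)] Fix the samples and the activation functions. For all $(\lambda_1,\lambda_2)$ outside a set of Lebesgue measure zero, every local minimum of $\Loss$ has all gates in $\{0,1\}$, so that $\rho=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:prob}, the left side is the probability that the experiment disagrees with $F(x)$. This requires a gate to differ from its rounded value, or a leaf to differ from $[\varphi_j(x)]$. Apply the union bound.

(b) Write $\Loss_\lambda=\Loss_0+\lambda_1S_1+\lambda_2S_2$, where $\Loss_0,S_1,S_2$ are bounded functions of the parameters. Fix a countable base of nonempty relatively open subsets $U$ of the parameter space. Each function $v_U(\lambda)=\inf_U\Loss_\lambda$ is finite and concave on $\mathbb R^2$, and is therefore differentiable almost everywhere~\cite[Theorem 25.5]{rock}. So all the $v_U$ are differentiable outside one null set. Take $\lambda$ outside this set.

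A local minimum $\theta$ minimizes $\Loss_\lambda$ on some $U$ containing it. For any minimizer $\theta'$ on $U$, the affine function $\mu\mapsto\Loss_\mu(\theta')$ lies above $v_U$ and touches it at $\lambda$. Hence $(S_1,S_2)(\theta')=\nabla v_U(\lambda)$ is the same for all these minimizers.

Suppose a gate of $\theta$ lies in $(0,1)$. The loss is affine in this gate and has an interior local minimum, so it is constant in this gate. A small change of the gate gives another minimizer in $U$ with a different $S_1$ or $S_2$, a contradiction.
\end{proof}

For the product t-norm, the soundness theorem of~\cite{gcln} is the case of (a) in which $\rho=1$ and the leaf errors tend to zero. Part (b) shows that local minima supply the condition $\rho=1$.

\subsection{A Single Inequality}

At a stationary point, a violated sample pushes the bias up and the satisfied samples pull it down. Each of the latter pulls with force at most $2D/c_2^2$. The push is that weak only when the violation is tiny, or when it lies far out in the tail of $f$. The next theorem excludes the tail.

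\begin{theorem}\label{thm:single}
Suppose that
\begin{equation}\label{eq:singlehyp}
c_2^2\ge(n-1)D^2\Big(\frac{27}{256}\frac{D^2}{c_1^2}+\frac52\Big).
\end{equation}
Then every stationary single leaf satisfies
\[
0\le-\min_iz(x_i)\le\frac{(n-1)Dc_1^2}{c_2^2}.
\]
In particular, under \eqref{eq:old} its bias is within $c_1^4/(32l^3)\le c_1/4$ of a desired one.
\end{theorem}
\begin{proof} See Appendix~\ref{app:single}. \end{proof}

\subsection{Arbitrary Formulas of Inequalities}

In a network, each force is multiplied by the probability that the atom is pivotal at that sample. This probability can be very small, so the atoms cannot be analyzed separately. We use (P4) to control them together.

Call an atom \emph{redundant} if, at every sample, it lies in an argument of a disjunction that is satisfied by another argument.

\begin{theorem}\label{thm:main}
Consider a stationary inequality network of any depth, with any gate values, whose extracted formula has a skeleton with parameters $m,s,r$. Put $\nu=(n-1)/(\rho c_2^2)$. Every sample has violation at most $D$. If
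\begin{equation}\label{eq:hyp}
2m\nu D^2\,\max\Big\{\big(1+D^2/c_1^2\big)^s,\ (m+2)^r\Big\}\le1,
\end{equation}
then, with $\mathrm e$ denoting Euler's number,
\begin{equation}\label{eq:concl}
\max_i\delta(x_i)\le c_1\,(\mathrm e\,\nu Dc_1)^{1/(2r-1)}.
\end{equation}
Each atom of the skeleton is either redundant or has a boundary that meets the convex hull of the samples. If the skeleton is a conjunction of atoms and \eqref{eq:hyp} holds, each of their biases is within $\mathrm e\,\nu Dc_1^2$ of a desired one.
\end{theorem}

\begin{proof}
We outline the argument, and Appendix~\ref{app:main} gives it in full. Stationarity bounds every term $a_jp_jq_j$, so (P4) forces $P$ to be near 0 or near 1 at each sample. A smallest path keeps $P$ away from 0. Once $P$ is near 1, a path and a cut that meet at the atom responsible for the violation show that this atom receives a force of order at least $\delta^{2r-1}/c_1^{2r}$. Stationarity bounds this force as well.
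\end{proof}

Condition \eqref{eq:hyp} can be arranged before training. A CNF architecture with $s_0$ clauses of $r_0$ literals always has $m\le s_0r_0$, $s\le s_0$ and $r\le r_0$. One may use $\rho\ge2^{-n_g}$ at any stationary point, or $\rho=1$ at the local minima covered by Theorem~\ref{thm:gates}(b).

\section{Consequences for Training}\label{sec:training}

The proof of Theorem~\ref{thm:main} also applies before convergence, and to a different loss.

\subsection{Finitely Many Steps}

Take $D=2l$ and restrict the biases to $[-l,l]$, which contains every desired bias. The parameter space $\Theta$ of an inequality network is then compact. Let $\beta>0$ be a Lipschitz constant of $\nabla\Loss$ on the convex hull of $\Theta$. Projected gradient descent replaces $\theta$ by a point of $\Theta$ nearest to $\theta-\nabla\Loss(\theta)/(2\beta)$. It trains weights, biases and gates together.

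\begin{theorem}\label{thm:time}
Let $\lambda_1,\lambda_2\ge0$. From any $\theta_0\in\Theta$, run $t\ge\max\{1,\,2\beta\Loss(\theta_0)c_2^4/D^2\}$ steps, and take the iterate at which the shortest step begins. If it has a skeleton and satisfies \eqref{eq:hyp} with $\nu=n/(\rho c_2^2)$, then it satisfies \eqref{eq:concl} with this $\nu$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:training}. \end{proof}

\subsection{Logarithmic Loss}

The factor $(1+D^2/c_1^2)^s$ comes from masking. Taking logarithms is a familiar remedy for vanishing products~\cite{xu,krieken}. If it is applied after the gates are rounded, it removes this factor for every skeleton.

\begin{theorem}\label{thm:log}
Fix binary gates that give an inequality network a skeleton with parameters $m,s,r$, and put $\nu=(n-1)/c_2^2$. If $m\nu D^2(m+2)^r\le1$, then \eqref{eq:concl} holds whenever $-\sum_i\log\M(x_i)$ is stationary in the biases.
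\end{theorem}
\begin{proof} See Appendix~\ref{app:training}. \end{proof}

\section{Evaluation of the Bounds}\label{sec:eval}

We test the guarantees against explicit worst cases. Table~\ref{tbl} compares them with the earlier theorem.

\begin{table}[h]
\centering\small
\caption{Guarantees for binary gates and $D=2l$, as $c_1/l\to0$. The last two rows omit constants that depend on $m$.}\label{tbl}
\medskip
\begin{tabular}{lll}
\toprule
Model & Sufficient $c_2$ & Error bound\\
\midrule
One inequality~\cite{gcln} & $8\sqrt n\,l^2/c_1$ & $c_1/\sqrt3$\\
One inequality (Theorem~\ref{thm:single}) & $(\tfrac{3\sqrt3}{4}+o(1))\sqrt{n-1}\,l^2/c_1$ & $2(n-1)lc_1^2/c_2^2$\\
Any skeleton (Theorem~\ref{thm:main}) & $\sqrt n\,l\,(l/c_1)^s$ & $c_1(nlc_1/c_2^2)^{1/(2r-1)}$\\
Any skeleton, log loss (Theorem~\ref{thm:log}) & $\sqrt n\,l$ & $c_1(nlc_1/c_2^2)^{1/(2r-1)}$\\
\bottomrule
\end{tabular}
\end{table}

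\subsection{Optimal Constants for One Inequality}

In Theorem~\ref{thm:single}, neither the constant 1 in the error nor the constant $27/256$ in the hypothesis can be lowered.

\begin{theorem}\label{thm:singlesharp}
On the real line, place one sample at $-D/2$ and $n-1$ samples at $D/2$.
\begin{enumerate}
\item[(a)] For fixed $c_1$ and $c_2\to\infty$, a single leaf has a local minimum with violation $(1+o(1))(n-1)Dc_1^2/c_2^2$.
\item[(b)] Fix $0<\kappa<27/256$ and let $c_1^2c_2^2=\kappa(n-1)D^4$. For all small $c_1$, it has a local minimum with violation greater than $3D/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w=1$, and let the two residuals be $-t$ and $D-t$ with $t\in[0,D]$. The loss $\ell(t)$ satisfies
\[
\ell'(t)=2tf(-t)^2/c_1^2-2(n-1)(D-t)f(D-t)^2/c_2^2 .
\]
Since $\ell'(0)<0<\ell'(D)$, there is a local minimum in $(0,D)$. In case (a) it tends to 0 by Theorem~\ref{thm:single}, and $\ell'(t)=0$ then gives the claim. In case (b), $D^3\ell'(3D/4)/c_1^2\to128/27-1/(2\kappa)<0$, so there is a local minimum in $(3D/4,D)$.
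\end{proof}

\subsection{Optimal Orders for Every Skeleton}

Given a skeleton $\Phi$, consider the network whose tree is $\Phi$, on inputs in $\mathbb R^m$, where term dropout leaves only coordinate $j$ to atom $j$.

\begin{theorem}\label{thm:lower}
Let $\Phi$ be any skeleton, $\lambda_1>0$ and $0<\lambda_2\le1/2$. There are $C,\kappa>0$, depending only on $m$ and $\lambda_1$, with the following property. Let $n\ge2m+2$ and $Cc_1\le D\le c_2/C$. In each case below, there are $n$ samples of norm at most $D/2$ and a local minimum of $\Loss$ in all parameters, with every gate equal to 1, at which some sample has the stated violation.
\begin{enumerate}
\item[(a)] If $c_2^2\le\kappa nD^2(D/c_1)^{2s}$, the violation is at least $\kappa D$.
\item[(b)] If $c_2^2\ge CnD^2$, the violation is at least $\kappa c_1(nDc_1/c_2^2)^{1/(2r-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

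For large $D/c_1$, the first entry of the maximum in \eqref{eq:hyp} dominates. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore determine the threshold for $c_2$, and the worst-case violation on each side of it, up to constants independent of $n,D,c_1,c_2$. For example, take $s\ge2$, $l=D/2$ and $c_1c_2=8\sqrt n\,l^2$. Case (a) applies for small $c_1$, so \eqref{eq:old} permits an error comparable to the diameter of the data.

\parheader{Scope.}
As in~\cite{gcln}, the error bounds concern the samples, and inductiveness must still be checked by a solver. They do not cover equality atoms, since the samples may satisfy no equality. The experimental setting $c_1=1$, $c_2=50$, $l=10$ of~\cite{gcln} satisfies neither \eqref{eq:old} nor \eqref{eq:singlehyp} with $D=2l$. Our lower bounds are worst-case statements and make no claim about those benchmarks.

\section{Related Work}\label{sec:related}

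\parheader{Neural Invariant Inference.}
Continuous Logic Networks are due to Ryan et al.~\cite{cln}. The gates, the PBQU and the loss studied here are due to Yao et al.~\cite{gcln}, whose two theorems are the closest earlier results. We know of no later strengthening of them. Balancing one violated sample against all the others in the bias derivative is their idea, and Lemma~\ref{lem:balance} is a weighted refinement of it. The rate in Theorem~\ref{thm:single} parallels the classical error of quadratic penalty methods~\cite[Chapter 17]{nw}.

\parheader{Multilinear Relaxations.}
FourierSAT~\cite{fourier} uses a probabilistic reading like \eqref{eq:prob}. Its authors show that local minima of a multilinear objective can be rounded without loss, and they analyze projected gradient descent. Cen et al.~\cite{cen} extend this approach to solving linear real arithmetic formulas. Theorem~\ref{thm:gates}(b) combines multilinearity with the standard generic-uniqueness argument through a concave value function. This excludes fractional gates altogether, by varying just two scalars, while the atoms are trained too.

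\parheader{Differentiable Logic.}
Van Krieken et al.~\cite{krieken} analyze the gradients of fuzzy operators, including the logarithm of the product. Semantic loss~\cite{xu} also uses a log-probability. Bizzaro and Daniele~\cite{loh} obtain lossless extraction with G\"odel logic and show that it can fail for product logic with fractional gates. Gerlach~\cite{gerlach} shows that rounding can be suboptimal even at global optima of differentiable logic gate networks. These results do not bound the violation of learned inequalities at stationary points.

\parheader{Reliability Theory.}
Paths, cuts and (P4) come from the study of unreliable systems~\cite{moore,esary}. Our contribution is to combine them with stationarity, and to show that the resulting exponents are exact.

\section{Conclusion}\label{sec:conclusion}

We have extended the convergence guarantee for G-CLNs from one inequality to arbitrary gated combinations of inequalities, and shown that the gates are generically binary at local minima. The smallest path of the learned formula determines how large $c_2$ must be, and the largest cut determines the remaining error. Both dependences are attained for every formula shape, and the first can be removed by a logarithmic loss.

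\begin{thebibliography}{99}\small
\bibitem{loh} D. Bizzaro and A. Daniele. Logic of Hypotheses: from zero to full knowledge in neurosymbolic integration. arXiv:2509.21663.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cen} Y. Cen, D. Ebler and X. Fong. Continuous optimization for satisfiability modulo theories on linear real arithmetic. arXiv:2603.22877.
\bibitem{esary} J. D. Esary and F. Proschan. Coherent structures of non-identical components. \emph{Technometrics} 5, 1963.
\bibitem{gerlach} T. Gerlach. Task-aware discretization of differentiable logic gate networks. arXiv:2609.33747.
\bibitem{readonce} M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson. Combinatorial characterization of read-once formulae. \emph{Discrete Mathematics} 114, 1993.
\bibitem{krieken} E. van Krieken, E. Acar and F. van Harmelen. Analyzing differentiable fuzzy logic operators. \emph{Artificial Intelligence} 302, 2022.
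\bibitem{fourier} A. Kyrillidis, A. Shrivastava, M. Y. Vardi and Z. Zhang. FourierSAT: a Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. AAAI 2020. arXiv:1912.01032.
\bibitem{moore} E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. \emph{J. Franklin Institute} 262, 1956.
\bibitem{numinv} T. Nguyen, T. Antonopoulos, A. Ruef and M. Hicks. Counterexample-guided approach to finding numerical invariants. ESEC/FSE 2017.
\bibitem{nw} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, 2nd edition. Springer, 2006.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{cln} G. Ryan, J. Wong, J. Yao, R. Gu and S. Jana. CLN2INV: learning loop invariants with continuous logic networks. ICLR 2020.
\bibitem{sharma} R. Sharma, S. Gupta, B. Hariharan, A. Aiken, P. Liang and A. V. Nori. A data driven approach for algebraic loop invariants. ESOP 2013.
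\bibitem{xu} J. Xu, Z. Zhang, T. Friedman, Y. Liang and G. Van den Broeck. A semantic loss function for deep learning with symbolic knowledge. ICML 2018.
\bibitem{gcln} J. Yao, G. Ryan, J. Wong, S. Jana and R. Gu. Learning nonlinear loop invariants with gated continuous logic networks. PLDI 2020. Extended version, arXiv:2003.07959.
\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm:single}}\label{app:single}

Since $\|w_j\|_2=1$, the residuals of one atom at any two samples differ by at most $D$.

\begin{lemma}\label{lem:balance}
Let $z_1,\dots,z_n$ differ pairwise by at most $D$. Let $\alpha_i\ge0$, not all zero, satisfy $\alpha_if(z_i)\le1$ and $\sum_i\alpha_if'(z_i)=0$. Then $\min_iz_i\le0\le\max_iz_i$, so all $|z_i|\le D$. Whenever $z_i<0$,
\[
\alpha_if(z_i)\big(1-f(z_i)\big)\le(n-1)\,|z_i|\,(D-|z_i|)/c_2^2 .
\]
\end{lemma}

\begin{proof}
If all $z_i$ had the same strict sign, the sum would be nonzero. Now let $z_i<0$. Each positive $z_h$ is at most $D-|z_i|$, so \eqref{eq:der} gives $\alpha_h|f'(z_h)|\le2(D-|z_i|)/c_2^2$. These are the only negative terms of the sum, and there are at most $n-1$ of them. Hence $\alpha_if'(z_i)\le2(n-1)(D-|z_i|)/c_2^2$. Multiply by $|z_i|/2$ and use \eqref{eq:der}.
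\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply the lemma with $\alpha_i=1$. It gives $\delta:=-\min_iz(x_i)\in[0,D]$, and we may assume $\delta>0$. Put $u=\delta/c_1$, $\Lambda=D/c_1$ and $\epsilon=(n-1)Dc_1/c_2^2$. The lemma then gives
\begin{equation}\label{eq:u}
u\le\epsilon\,(1+u^2)^2(1-u/\Lambda).
\end{equation}
Suppose $u\ge1/(2\Lambda)$. We have
\[
u^{-1}(1-u/\Lambda)<2\Lambda,\qquad 2u(1-u/\Lambda)\le\Lambda/2,\qquad u^3(1-u/\Lambda)\le27\Lambda^3/256 .
\]
Dividing \eqref{eq:u} by $u$ gives $1<\epsilon\Lambda(5/2+27\Lambda^2/256)$, which contradicts \eqref{eq:singlehyp}. So $u<1/(2\Lambda)$, and $(1+u^2)^2(1-u/\Lambda)\le\exp(2u^2-u/\Lambda)\le1$. Now \eqref{eq:u} gives $u\le\epsilon$, as claimed.

With $D=2l$, condition \eqref{eq:old} reads $\Lambda\ge1$ and $c_2^2\ge4nD^2\Lambda^2$. This implies \eqref{eq:singlehyp}, and it gives $\delta\le c_1^4/(4D^3)=c_1^4/(32l^3)\le c_1/4$.
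\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

For a vector $z\in\mathbb R^m$ of residuals of the skeleton, put $p_j=f(z_j)$, and define $q_j$, $P$, $a_j$ and $\delta$ accordingly. We first prove a statement about one such vector.

\begin{lemma}\label{lem:point}
Let $\nu\ge1/c_2^2$, $\gamma=\nu D^2$ and $z\in[-D,D]^m$. Suppose that
\begin{equation}\label{eq:force}
a_jp_jq_j\le\nu D|z_j|\qquad\text{whenever }z_j<0 .
\end{equation}
Then $\delta\le c_1(\mathrm e\,\nu Dc_1)^{1/(2r-1)}$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $1-P\le(m+2)^{-r}$ and $\gamma\le1/(m+2)$;
\item[(ii)] condition \eqref{eq:hyp}.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $q_j\le D^2/c_2^2\le\gamma$ whenever $z_j\ge0$.

(i) Assume $\delta>0$. By the definition of $\delta$, the set $\{k:z_k\ge-\delta\}$ contains a path $T$, while $\{k:z_k>-\delta\}$ contains none. So $\{k:z_k\le-\delta\}$ contains a cut $K$. By (P1), $T$ and $K$ share exactly one atom $j$. Thus $z_j=-\delta$ and $|T|+|K|\le m+1$.

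Put $u=\delta/c_1$ and $\xi=(m+1)/(m+2)$. By (P2) and $|K|\le r$,
\[
\big(1-f(-\delta)\big)^r\le\prod_Kq_k\le1-P\le(m+2)^{-r}.
\]
Hence $f(-\delta)=1/(1+u^2)\ge\xi$, and in particular $u\le1$. For $k\in T$ we get $p_k\ge\min\{f(-\delta),1-\gamma\}\ge\xi$. For $k\in K$ we get $q_k\ge1-f(-\delta)=u^2f(-\delta)\ge u^2\xi$. By (P3),
\[
a_jp_jq_j\ge\prod_Tp_k\prod_Kq_k\ge\xi^{m+1}u^{2r}\ge u^{2r}/\mathrm e .
\]
By \eqref{eq:force}, the left side is at most $\nu Dc_1u$. Therefore $u^{2r-1}\le\mathrm e\,\nu Dc_1$.

(ii) Every atom has $a_jp_jq_j\le\gamma$, so (P4) gives $P(1-P)\le m\gamma$. Since $c_1\le c_2$, every $p_j$ is at least $(1+D^2/c_1^2)^{-1}$. Applying (P2) to a smallest path and then using \eqref{eq:hyp},
\[
P\ge(1+D^2/c_1^2)^{-s}\ge2m\gamma .
\]
So $1-P\le m\gamma/P\le1/2$. Substituting $P\ge1/2$ back gives $1-P\le2m\gamma\le(m+2)^{-r}$. Both conditions of (i) now hold.
\end{proof}

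\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the assumptions of Lemma~\ref{lem:point} at each sample.

\parheader{Stationarity.}
Let $j$ be an atom of the skeleton, and let $\alpha_{ij}=\partial\M/\partial p_j$ at $x_i$. There are no negations, so by \eqref{eq:prob} this is the probability that leaf $j$ is pivotal in the experiment. All gates take their rounded values with probability $\rho$. Hence
\begin{equation}\label{eq:alpha}
\rho\,a_j(x_i)\le\alpha_{ij}\le1,\qquad -\frac{\partial\Loss}{\partial b_j}=\sum_i\alpha_{ij}f'(z_j(x_i)).
\end{equation}
Fix a sample. If $a_j>0$ there, Lemma~\ref{lem:balance} shows that $|z_j|\le D$, that \eqref{eq:force} holds for $j$, and that the boundary of atom $j$ meets the convex hull of the samples.

\parheader{Atoms with $a_j=0$.}
The \emph{value} of a subformula of $\Phi$ is its probability of being true. All values are positive, since $f>0$. Call a subformula \emph{saturated} if its value is 1. A saturated atom has residual 0, a saturated conjunction has all arguments saturated, and a saturated disjunction has a saturated argument. By induction, saturated subformulas have violation 0.

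By the chain rule, $a_j$ is a product over the connectives above $j$. Each conjunction contributes the values of its other arguments, and each disjunction contributes one minus those values. So if $a_j=0$, some disjunction above $j$ has another argument that is saturated. That argument is true at the sample, and the disjunction is itself saturated.

For the fixed sample, reset to 0 the residuals of all atoms in maximal saturated subformulas. These subformulas keep value 1 and violation 0. Thus $P$, $\delta$, and the $a_j$ of all remaining atoms are unchanged, and these remaining atoms have $a_j>0$. The new vector lies in $[-D,D]^m$ and satisfies \eqref{eq:force}.

\parheader{Conclusion.}
The range of the new vector gives $\delta\le D$, and Lemma~\ref{lem:point}(ii) gives \eqref{eq:concl}. An atom with $a_j=0$ at every sample is redundant, and every other atom has a boundary that meets the convex hull. In a conjunction of atoms, all $a_j$ are positive and $r=1$. The least residual of each atom then lies in $[-\mathrm e\,\nu Dc_1^2,\,0]$.
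\end{proof}

\section{Proofs for Theorems~\ref{thm:time} and~\ref{thm:log}}\label{app:training}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\Delta$ be the step taken from an iterate $\theta$. Since $\theta$ is itself a candidate for the projection, $\nabla\Loss(\theta)\cdot\Delta\le-\beta\|\Delta\|^2$. The Lipschitz bound then gives $\Loss(\theta+\Delta)\le\Loss(\theta)-\beta\|\Delta\|^2/2$. As $\Loss\ge0$, the shortest step has $\|\Delta\|^2\le2\Loss(\theta_0)/(\beta t)$. By the choice of $t$, this gives $2\beta\|\Delta\|\le2D/c_2^2$.

At the chosen iterate, let $\psi=-\partial\Loss/\partial b_j$ and suppose $\psi>0$. The projection acts on $b_j$ separately, so $b_j$ increases by either $\psi/(2\beta)$ or $l-b_j$. At $b_j=l$ all residuals of atom $j$ are nonnegative, so $-\partial\Loss/\partial b_j\le0$ there. Hence $\psi\le\beta(l-b_j)$. In both cases $\psi\le2\beta\|\Delta\|$. Thus $\psi\le2D/c_2^2$, whatever the sign of $\psi$.

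All residuals lie in $[-D,D]$, so each term of the sum in \eqref{eq:alpha} is at least $-2D/c_2^2$. Each term is therefore at most $2nD/c_2^2$. By \eqref{eq:der} and \eqref{eq:alpha}, condition \eqref{eq:force} holds with $\nu=n/(\rho c_2^2)$. Apply Lemma~\ref{lem:point}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Here $\M=P>0$. Stationarity reads $\sum_i\alpha_{ij}f'(z_j(x_i))=0$ with $\alpha_{ij}=a_j(x_i)/P(x_i)$. By (P3), $\alpha_{ij}f(z_j(x_i))\le1$. Fix a sample. For atoms with $a_j>0$, Lemma~\ref{lem:balance} gives $|z_j|\le D$, and $a_jp_jq_j\le P\nu D|z_j|$ if $z_j<0$. Reset the saturated subformulas as in Appendix~\ref{app:main}. These bounds then hold for all atoms, and they imply \eqref{eq:force}.

Put $\gamma=\nu D^2$. If $z_j\ge0$, then (P3) gives $a_jp_jq_j\le Pq_j\le P\gamma$. So (P4) yields $P(1-P)\le mP\gamma$, that is, $1-P\le m\gamma\le(m+2)^{-r}$. Apply Lemma~\ref{lem:point}(i).
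\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Put $A=D/(2\sqrt m)$ and $N=\lfloor n/(2m)\rfloor\ge n/(4m)$. Then $mN+m+1\le n$. All samples will lie in $[-A,A]^m$, so their norms are at most $D/2$.

Set all gates to 1, and let $w_j$ be the $j$th coordinate vector. Under the dropout the only alternative is $-w_j$, so local minimality concerns just the biases and gates. For each atom $j$, fix a path $T_j$ and a cut $K_j$ containing it. By (P1), $T_j\cap K_j=\{j\}$.

Let $\omega=nA^2/c_2^2$. Put $\tau=\max\{c_1/A,A/c_2\}$ in case (a), and $\tau=\max\{c_1/A,A/c_2,\omega\}$ in case (b). Taking $C$ large makes $\tau$ as small as we need. Constants in $O(\cdot)$ depend only on $m$.

\parheader{Stability of the Gates.}
Suppose that $b^*$ is a local minimum in the biases and has these two properties.
\begin{enumerate}
\item[(G1)] Setting any one $\land$-gate to 0 lowers the data loss by less than $\lambda_1$.
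\item[(G2)] For each $j$ there is a sample $y^j$ with $\M(y^j)\ge1-O(\tau)$, at which every atom outside $T_j$ has value $O(\tau)$.
\end{enumerate}
We claim that $b^*$, with all gates 1, is a local minimum in all parameters.

Closing an $\land$-gate strictly increases $\Loss$, by (G1). Now close an $\lor$-gate, and let $j$ be an atom below it. This has the same effect as making all atoms below the gate false, so $\M$ increases at no sample. By the minimality of $T_j$, the new formula is false unless some atom outside $T_j$ is true. Its value at $y^j$ is therefore $O(\tau)$. The data loss rises by at least $1-O(\tau)>\lambda_2$, and again $\Loss$ strictly increases.

Since $\Loss$ is affine in each gate, all gate derivatives are strictly negative. By continuity they remain negative nearby. Thus $\Loss(b,g)\ge\Loss(b,\mathbf 1)\ge\Loss(b^*,\mathbf 1)$ near $(b^*,\mathbf 1)$, which proves the claim.

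\parheader{Case (a).}
Let $y^j$ have coordinate 0 on $T_j$ and $-A$ elsewhere. Take one outlier $x^*=(-A,\dots,-A)$. The other $n-1$ samples are copies of the $y^j$, with at least $N$ of each. Consider biases in the box $B=[-A/2,A/2]^m$.

On $B$, an atom whose coordinate is $-A$ has value at most $p_0=4c_1^2/A^2$. By (P2), $\M(x^*)\le\mu:=2^mp_0^s$ throughout $B$. At $b=0$, each $y^j$ has value 1, so the data loss is less than 1.

On the boundary of $B$, some $|b_j|$ equals $A/2$. At $y^j$ we then have $q_j\ge A^2/(5c_2^2)$, because $c_1\le c_2$ and $A\le c_2$. The other atoms of $K_j$ have $q_k\ge1-p_0$. For small $\tau$, (P2) gives $1-\M(y^j)\ge A^2/(10c_2^2)$. The data loss on the boundary is therefore at least
\[
1-2^m4^s(c_1/A)^{2s}+\frac{NA^2}{10c_2^2}.
\]
This is at least 1 under the hypothesis of (a), if $\kappa$ is small in terms of $m$. A minimizer $b^*$ over $B$ is thus interior, and it has $\delta(x^*)\ge A/2\ge\kappa D$.

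At $b^*$ the data loss is less than 1, and the outlier contributes at least $1-\mu$. So the other samples contribute less than $\mu=O(\tau^2)$ in total, which gives (G2). Every conjunction has at least two arguments. After one $\land$-gate is closed, the formula is therefore still false when all atoms are false, and its value at $x^*$ is at most $mp_0$. The data loss falls by at most $\mu+mp_0=O(\tau^2)$, which gives (G1).

\parheader{Case (b).}
Fix a cut $K$ of size $r$, and put
\[
H=\frac{nA}{c_2^2}=\frac{\omega}{A},\qquad \epsilon=Hc_1\le\omega\tau,\qquad \eta=4\epsilon c_1,\qquad v=\Big(\frac{\epsilon}{4^{m+1}m}\Big)^{1/(2r-1)} .
\]
For small $\tau$ we have $\eta\le c_1\le A$ and $v\le1$, and also $4\epsilon\le v$ if $r\ge2$. We use three kinds of samples.
\begin{itemize}
\item There are $n-m-1$ \emph{bulk} samples, with at least $N$ copies of each $y^j$. Here $y^j$ has coordinate $A$ on $T_j$ and $-A$ elsewhere.
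\item For each $j$ there is one \emph{anchor} $h^j$, which is $y^j$ with coordinate $j$ replaced by 0.
\item There is one sample $x^*$, with coordinate $-vc_1$ on $K$ and $c_1$ elsewhere.
\end{itemize}
Consider biases in $B=[-\eta,0]^m$. On this box, a coordinate $A$ gives $q_k\le A^2/c_2^2$, and a coordinate $-A$ gives $p_k\le c_1^2/A^2$. So (G2) holds throughout $B$, and (P3) gives $a_j\ge1-O(\tau)$ at $y^j$ and at $h^j$. By (P2), the total data loss $E$ of the bulk samples and anchors satisfies
\[
E\le m\omega+m\eta^2/c_1^2=O(\omega).
\]
Each sample contributes $-a_jf'(z_j)$ to $\partial\Loss/\partial b_j$. We find the sign of this derivative on the two faces of $B$ in direction $j$.

\emph{The face $b_j=-\eta$.} By \eqref{eq:der}, $f'(-\eta)=8H(1-O(\tau))$. The anchor $h^j$ therefore contributes at most $-4H$. All residuals are at most $A$, so the positive contributions total at most $2nA/c_2^2=2H$. Hence $\partial\Loss/\partial b_j<0$.

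\emph{The face $b_j=0$.} Each copy of $y^j$ contributes $(2A/c_2^2)(1-O(\tau))$, for a total of at least $H/(4m)$. Negative contributions have two sources.

The first is the bulk samples and anchors whose $j$th coordinate is $-A$. By \eqref{eq:der} and (P3), each has $a_jf'(-A)=2a_jq_jp_j/A\le2(1-P)c_1^2/A^3$. Their total magnitude is at most $2Ec_1^2/A^3=O(\tau H)$.

The second is $x^*$, when $j\in K$. By the minimality of $K$, atom $j$ can be pivotal only if all of $K\setminus j$ is false or some atom outside $K$ is false. The atoms outside $K$ have residuals in $[0,c_1]$. When $r\ge2$, those in $K$ have residuals in $[-2vc_1,0]$. Hence $a_j\le(2v)^{2r-2}+mc_1^2/c_2^2$, and this is trivially true when $r=1$. Since $f'(-vc_1)\le2v/c_1$, the contribution has magnitude at most
\[
\frac{(2v)^{2r-1}}{c_1}+\frac{2mc_1}{c_2^2}\le\frac{H}{8m}+O(\tau H).
\]
Altogether, $\partial\Loss/\partial b_j\ge H/(8m)-O(\tau H)>0$.

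These signs show that a minimizer $b^*$ over $B$ is interior. Its data loss is at most
\[
E+m\max\{(v+4\epsilon)^2,\ c_1^2/c_2^2\},
\]
which tends to 0 with $\tau$. This gives (G1). Finally, every atom of the cut $K$ has residual at most $-vc_1$ at $x^*$. For $\kappa$ small in terms of $m$, we conclude that
\[
\delta(x^*)\ge vc_1\ge\kappa c_1\big(nDc_1/c_2^2\big)^{1/(2r-1)}.
\]
This completes the proof.\hfill$\square$

\end{document}
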